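# The Optimal Data Augmentation for Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest test error that ridge regression on frozen features can reach with data augmentation in the proportional regime. The augmentation may transform each input and its label jointly in any way, subject to a moment bound relative to the ridge parameter. For non-Gaussian inputs, log-concave label models and any number of features, we prove that the error of every such scheme equals the error of one explicit weighted ridge regression, plus the squared distance to it, up to a vanishing remainder. In particular, augmentation cannot exploit sparsity of the target. For Gaussian inputs and random features, we compute the infimum over all schemes at every sampling ratio and width ratio, and we construct schemes that approach it.

## 1 Introduction

Data augmentation (DA) replaces each training sample by a distribution of artificial samples. This distribution is usually chosen by trial and error. Two questions underlie that search: which augmentation is best, and how much can it gain?

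Existing theory mostly evaluates a given scheme. Noise injection acts as Tikhonov regularization [2], averaging over symmetries reduces variance [3], and many schemes can be read as spectral regularizers [4]. Sharp asymptotics are known for several families [5, 6, 7]. Our starting point is the work of Morisset, Durmus and Hardy [1]. They let the augmentation depend on the label and modify it, allow misspecified features, and derive a deterministic equivalent for the test error. Their framework turns the choice of an augmentation into an optimization problem over Markov kernels. Their formula does not solve this problem, and it requires the augmentation covariance to be nearly the same for all samples.

Optimal design problems have been solved over smaller classes, including quadratic penalties [8], convex losses [9] and spectral methods [11, 12, 13]. Celentano and Montanari [10] prove a barrier for all convex penalties. These works rest on an asymptotic description of each estimator in the class. Here one sample may contribute an arbitrary positive semidefinite matrix, depending on its input and its label. We therefore prove an orthogonality relation that holds for all schemes at once.

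Our contributions are the following.

- We identify a predictor $f^\circ$ that no stable scheme can beat, whatever the features and their number (Theorem 1). Stability is a bound on $2+\epsilon$ moments. Without it, augmentation can reach the Bayes risk (Proposition 2).
- We show that the error of a stable scheme depends on a delocalized product prior only through its covariance (Proposition 1).
- For Gaussian inputs and random features, we find the exact optimal error and an optimal family of schemes (Theorem 2). With fewer features than input dimensions, a second obstruction appears: the readout can retain information about only $p$ directions of the target.

The weights of $f^\circ$ are the site parameters of expectation propagation [14], computed with the prior as cavity distribution. They are a centered analogue of the optimal spectral preprocessing of [11, 12]. The proofs use leave-one-out expansions [15], iterated differences in the spirit of [17], and Lindeberg replacement [16]. The main new tool is a dimension-free bound on partially averaged differences (Lemma 2).

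### 1.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$. The pseudo-inverse of $A$ is $A^+$, and $\partial_a$ is the derivative in $\theta$ along a unit vector $a$. Constants $C$ depend only on the constants $c,(c_q),r,m$ below. They never depend on $n$, $d$ or $p$.

## 2 Settings

We observe $Z_i=(X_i,Y_i)$ for $i\le n$, with inputs in an arbitrary measurable space. Let $U=\varphi_\star(X)\in\mathbb R^d$ be the true features. Given a target $\theta\in\mathbb R^d$, the samples are i.i.d. with law $P_\theta$. Under $P_\theta$, the input $X$ has a fixed law, and $Y$ given $X$ has density $\exp\ell(y,\langle\theta,U\rangle)$ with respect to a fixed $\sigma$-finite measure on $\mathbb R$.

The learner uses features $\varphi(X)\in\mathbb R^p$, where $p$ is arbitrary. As in [1], set
$$\Sigma=\mathbb E[\varphi(X)\varphi(X)^\top],\qquad \Sigma_\star=\mathbb E[U\varphi(X)^\top],\qquad \Sigma_{\star\star}=\mathbb E[UU^\top].$$

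**H1.** We have $c^{-1}\le n/d\le c$ and $\|\Sigma\|\le c$. For all $q\ge1$ and all unit $a$, $\|\langle a,U\rangle\|_{L^q}\le c_q$.

No concentration property or independence between coordinates is assumed.

**H2.** The map $g\mapsto\ell(y,g)$ is $C^3$, with $-c\le\ell''\le0$ and $|\ell'''|\le c$.

This covers Gaussian or logistic additive noise, as well as logistic and probit classification.

**H3.** The target $\theta_\star$ has independent centered coordinates of variance $1/d$, and $\|\theta_\star\|_{L^q}\le c_q$ for all $q$.

Some uncertainty about the target is needed, since a scheme designed with knowledge of $\theta_\star$ could simply generate noiseless labels. An anisotropic prior can be absorbed in $\varphi_\star$. Our remainders involve
$$\varepsilon_\star=\Big\|\sum_{j\le d}|\theta_{\star,j}|^3\Big\|_{L^2}\ \ge\ d^{-1/2}.$$
This quantity has order $d^{-1/2}$ for Gaussian or Rademacher coordinates.

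A *scheme* consists of a Markov kernel $z\mapsto(X',Y')$ and a ridge parameter $\lambda>0$. It defines the predictor $\hat f=\langle\hat\theta,\varphi\rangle$, where
$$\hat\theta=\arg\min_{\vartheta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\mathbb E\big[(Y_i'-\langle\vartheta,\varphi(X_i')\rangle)^2\,\big|\,Z_i\big]+\lambda\|\vartheta\|^2 .$$
The kernel may return the original sample with some probability, so this includes the estimator of [1]. It may be designed with full knowledge of $n$, $\varphi$, $\varphi_\star$, $\ell$, the input law and the prior. Put
$$S(z)=\mathbb E[\varphi(X')\varphi(X')^\top\mid Z=z],\qquad h(z)=\mathbb E[Y'\varphi(X')\mid Z=z].$$
We fix $r>2$ and $m\ge1$ throughout.

**H4.** The scheme is *$K$-stable* for some $K\ge1$: for every $\theta$ and every unit $a$,
$$\big\|a^\top S(Z)a+\mathbb E[Y'^2\mid Z]\big\|_{L^{r/2}(P_\theta)}\le K^2\lambda\,(1+\|\theta\|)^{2m}.$$

The matrix $S(z)$ may have any rank, and may depend on $z$ discontinuously and with large fluctuations. Appendix A gives sufficient conditions for H4.

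The generalization error of a predictor $f$ is
$$\mathcal G(f)=\mathbb E\big[(f(X)-\langle\theta_\star,U\rangle)^2\big],$$
where the expectation covers the target, the training set and a fresh input $X$. For centered additive noise, this is the averaged test error of [1] minus the noise variance. In the logistic model, it is the squared error on the log-odds.

## 3 Main results

Consider one sample $z=(x,y)$, and let $\rho=\|\varphi_\star(x)\|^2/d$. Let $\mu(z)$ and $v(z)$ be the mean and variance of the probability measure
$$\nu_z(\mathrm dg)\propto\exp\{\ell(y,g)-g^2/(2\rho)\}\,\mathrm dg .$$
Define $w=1/v-1/\rho$ and $b=\mu/v$, with $w=b=0$ if $\rho=0$. We will see that $0\le w\le c$. Our benchmark is
$$N=d\,\mathrm I+\sum_{i=1}^nw(Z_i)U_iU_i^\top,\qquad \theta^\circ=N^{-1}\sum_{i=1}^nb(Z_i)U_i,\qquad f^\circ=\langle\theta^\circ,\varphi_\star\rangle .$$
We also set $\mathcal G^\circ=\mathbb E\operatorname{tr}(\Sigma_{\star\star}N^{-1})$.

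**Theorem 1.** *Assume H1–H4. Then $|\mathcal G(f^\circ)-\mathcal G^\circ|\le C\varepsilon_\star$, and*
$$\Big|\mathcal G(\hat f)-\mathcal G^\circ-\mathbb E\big[(\hat f(X)-f^\circ(X))^2\big]\Big|\le CK^8\varepsilon_\star .$$

Thus $\mathcal G^\circ$ is an asymptotic lower bound for all stable schemes and all feature maps. A scheme reaches it exactly when it reproduces $f^\circ$. For dense targets, the bound is informative up to $K=o(n^{1/16})$.

If the prior and the noise are both Gaussian, $f^\circ$ is the posterior mean and the identity is classical. Otherwise $f^\circ$ can be far from Bayes optimal, and $\hat\theta$ can be a nonlinear function of the labels. The identity then follows neither from Bayes optimality nor from the theory of linear estimators.

We next account for the limits of the features. Suppose that $U\sim\mathrm N(0,\mathrm I_d)$, and define
$$Q=\Sigma_\star\Sigma^+\Sigma_\star^\top,\qquad \mathcal A(\varphi)=\frac1d\operatorname{tr}Q\in[0,1].$$
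This is the fraction of the target variance that the features could explain with infinite data.

Let $G\sim\mathrm N(0,1)$, draw $Y$ with density $\exp\ell(\cdot,G)$, and put $\omega=1/\operatorname{Var}(G\mid Y)-1$. For $\delta>0$ and $t\in(0,1]$, let $\kappa(t)$ be the solution in $[0,1)$ of
$$\frac{\kappa}{1-\kappa}=\delta\,\mathbb E\Big[\frac{\omega}{1+(1-t\kappa)\,\omega}\Big].\tag{1}$$
It exists and is unique, because $1-\kappa$ times the right-hand side is continuous, nonincreasing, and zero at $\kappa=1$.

**Theorem 2.** *Assume H1–H3, with $U\sim\mathrm N(0,\mathrm I_d)$. Let $n/d\to\delta$, $p/d\to\gamma\in(0,\infty]$ and $\varepsilon_\star\to0$.*

*(i) For every fixed $K$, all features and all $K$-stable schemes,*
$$\mathcal G(\hat f)\ge1-\kappa(\gamma\wedge1)\,\mathcal A(\varphi)-o(1).$$

*(ii) Let $X=U$, $\gamma<\infty$ and $\varphi(x)=\sigma(Wx)$, where $W$ has independent rows that are uniform on the unit sphere. Assume that $\sigma$ is odd, nonlinear and $C^2$, with bounded $\sigma'$ and $\sigma''$. Assume also $\sigma'(0)\ne0$ and $\mu_1=\mathbb E\sigma'(G)\ne0$. Put $\mu_\star^2=\mathbb E\sigma(G)^2-\mu_1^2$, and let $\mathrm{MP}_\gamma$ be the Marchenko–Pastur limit of the spectrum of $WW^\top$. Then, almost surely in $W$,*
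$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \inf_{K\text{-stable schemes}}\mathcal G(\hat f)=1-\kappa(\gamma\wedge1)\;\gamma\int\frac{\mu_1^2x}{\mu_1^2x+\mu_\star^2}\,\mathrm{MP}_\gamma(\mathrm dx).$$
*The same holds with $\liminf$. For $\varphi(x)=x$, the limit is $1-\kappa(1)$.*

The optimal explained variance is the product of an estimation factor $\kappa$ and an approximation factor $\mathcal A$. The activation does not enter $\kappa$. Optimal augmentation therefore removes from training all the noise created by the nonlinear part of the features. The schemes that achieve this are given in (13). They rescale each input according to its label, relabel it, add Gaussian noise, and shrink it into the linear range of $\sigma$.

For $\gamma<1$, the factor is $\kappa(\gamma)$, which is smaller than $\kappa(1)$ whenever the labels are informative. This loss occurs although the scheme sees all $d$ input coordinates. It is not implied by Bayes optimality, even with a Gaussian prior and Gaussian noise.

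Both theorems rely on a regularity property that is useful by itself.

**Proposition 1.** *Assume H1–H4, and let $\mathcal G_\theta(\hat f)$ be the error given $\theta_\star=\theta$. For $j\le3$,*
$$|\partial_a^j\mathcal G_\theta(\hat f)|\le CK^8(1+\|\theta\|)^C.$$
*Consequently, replacing the prior by $\mathrm N(0,\mathrm I/d)$ changes $\mathcal G(\hat f)$ by at most $CK^8\varepsilon_\star$.*

The mechanism behind Theorem 1 is as follows. The mean of $\hat\theta$ remains smooth in $\theta$ when one sample is held fixed. That sample informs us about a single direction, along which the target varies by order $d^{-1/2}$. On this scale the mean is affine. A scheme can therefore use only the affine part of the score $g\mapsto\ell'(y,g)$, and this affine part is $b-wg$.

Proposition 1, Theorem 1 and Theorem 2 are proved in Appendices C, D and E.

## 4 Examples

**Linear features and non-Gaussian inputs.** Let $\varphi(x)=x$ and $\varphi_\star(x)=\Gamma^{1/2}x$, where $c^{-1}\mathrm I\preceq\Gamma\preceq c\,\mathrm I$. The regression vector then has prior covariance $\Gamma/d$. If $w>0$, take $\lambda=d/(cn)$ and
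$$X'=\sqrt{w(Z)}\,X+\xi,\qquad Y'=b(Z)/\sqrt{w(Z)},\qquad \xi\sim\mathrm N\big(0,\tfrac dn\Gamma^{-1}-\lambda\mathrm I\big).$$
Expanding the loss gives $\hat f=f^\circ$ exactly. The scheme is stable if $w$ is bounded below, and it is then asymptotically optimal for every input law satisfying H1.

**When does DA beat tuned ridge?** Take $\varphi(X)=U\sim\mathrm N(0,\mathrm I_d)$ and centered additive noise of variance $\varsigma^2$. Tuned ridge has limiting error $1-\kappa(1)$, with $\omega$ replaced by $\varsigma^{-2}$ [18].

In terms of $v=\operatorname{Var}(G\mid Y)$, the integrand of (1) is $(1-v)/(1-\kappa+\kappa v)$, which is convex and decreasing in $v$. Moreover $\mathbb Ev\le\varsigma^2/(1+\varsigma^2)$, with equality only if $\mathbb E[G\mid Y]$ is linear. Since $\mathbb E[Ge^{\mathrm itY}]=\mathrm it\,\mathbb E[e^{\mathrm itY}]$, linearity forces $Y$, and hence the noise, to be Gaussian. By Jensen's inequality and Theorem 2, *stable DA improves asymptotically on tuned ridge if and only if the noise is not Gaussian.*

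**Sparse targets.** In the same model with Gaussian noise, let each coordinate of $\theta_\star$ be $\pm s^{-1/2}$ with probability $s/(2d)$ each, and zero otherwise. For $s\ge1$ we have $\varepsilon_\star\le\sqrt{2/s}$. Theorem 1 and Jensen's inequality give, for any features,
$$\mathcal G(\hat f)\ge\Big(1+\frac n{d\varsigma^2}\Big)^{-1}-\frac{CK^8}{\sqrt s}.$$
For $1\ll s\ll n/\log d$, the error of the Lasso tends to zero in probability [19]. The error of every $K$-stable scheme with fixed $K$ stays bounded away from zero.

## 5 Conclusion

With a least-squares readout, stable augmentation can use the covariance of the prior and two conditional moments per sample, and it gains nothing from finer information. For random features with Gaussian inputs, this principle yields the exact optimal error and explicit schemes that approach it.

Our results concern expected errors and schemes that act on one sample at a time. Label models that are not log-concave remain open. So does the exact optimum for misspecified features with anisotropic inputs, where Theorem 1 provides only a lower bound.

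## A Sufficient conditions for H4, and what happens without it

If there are finitely many labels, $P_\theta$ is at most a constant times the law of $X$ paired with an independent uniform label. It is then enough to check H4 under that single law.

For real labels with $\|Y\|_{L^q(P_\theta)}\le c_q(1+\|\theta\|)$, it is enough by Cauchy–Schwarz that
$$a^\top S(x,y)a+\mathbb E[Y'^2\mid x,y]\le\lambda F_a(x)(1+|y|)^{2m},\qquad \sup_{\|a\|=1}\|F_a(X)\|_{L^r}\le C.$$
For example, take $\lambda$ of order one and features whose marginals have bounded moments. The condition then holds for label-preserving transformations that leave the input law invariant. With linear features it also holds for coordinate masks, and for Gaussian noise with bounded covariance depending on $(x,y)$. Finitely many sampled copies are covered by including the random seed in $X$.

Some restriction like H4 is necessary. The following observation is in the spirit of the emulation result of [23].

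**Proposition 2.** *Fix $n$, $d$ and $\epsilon>0$. Suppose that $\varphi=(\varphi_\star,0)\in\mathbb R^{d(k+1)}$ on real inputs, and that artificial inputs can produce any feature vector. For large enough $k$, some scheme has error within $\epsilon$ of the Bayes risk.*

*Proof.* The posterior mean of $\theta_\star$ is approximated in $L^2$ by conditioning only on the cells that contain $Z_1,\dots,Z_n$ in a finite partition. By exchangeability, this approximation depends only on the cell counts.

Choose $\chi>0$ constant on cells, with rationally independent values. Then $\bar\chi=n^{-1}\sum_i\chi(Z_i)$ determines the counts and takes finitely many values, say $k$. Cauchy matrices are invertible, so the approximation equals $\sum_{l=1}^kc_l/(\bar\chi+l)$ for some $c_l\in\mathbb R^d$.

The loss
$$\sum_{l=1}^k(\chi(z)+l)\Big\|\vartheta_l-\frac{c_l}{\chi(z)+l}\Big\|^2+\Big\|\vartheta_0-\sum_{l=1}^k\vartheta_l\Big\|^2$$
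is a finite sum of squared affine forms. It is therefore a constant multiple of an augmented loss. Its empirical mean has a unique minimizer, with $\vartheta_0=\sum_lc_l/(\bar\chi+l)$. Let $\lambda\to0$. ∎

## B Technical preliminaries

### B.1 The label model

**Lemma 1.**

*(a) Under $P_\theta$ and given $X$, the score $\ell'(Y,\langle\theta,U\rangle)$ is centered and sub-Gaussian. For $1\le j\le3$, the functions $f^{(j)}=e^{-\ell}\partial_a^je^{\ell}$ are centered under $P_\theta$, and each of their moments is bounded uniformly in $\theta$ and $a$.*

*(b) We have $0\le w\le c$ and $\|b\|_{L^q(P_\theta)}\le C_q(1+\|\theta\|)$. The function*
$$\Delta(z,g)=\ell'(y,g)-b(z)+w(z)g$$
*is orthogonal to $1$ and $g$ in $L^2(\nu_z)$.*

*Proof.* (a) By H2, $\ell(y,g+t)\ge\ell(y,g)+t\ell'(y,g)-ct^2/2$. Exponentiating and integrating in $y$ gives $\mathbb E e^{t\ell'}\le e^{ct^2/2}$. Each $f^{(j)}$ is $\langle a,U\rangle^j$ times a polynomial in $\ell',\ell'',\ell'''$, which gives the moment bounds. Centering follows by differentiating the total mass of $P_\theta$.

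(b) Integration by parts under $\nu_z$ gives $\mathbb E\ell'=\mu/\rho$ and $\operatorname{Cov}(\ell',g)=v/\rho-1=-wv$. Thus $b-wg$ is the linear regression of $\ell'$ on $g$, which proves orthogonality. Since $\ell'$ is nonincreasing and $c$-Lipschitz, $0\le w\le c$.

Also $\mathbb Eg^2=\rho+\rho\,\mathbb E[g\ell']$ and $g\ell'(y,g)\le g\ell'(y,0)$. Hence $(\mathbb Eg^2)^{1/2}\le\sqrt\rho+\rho|\ell'(y,0)|$. From $b=\mathbb E\ell'+w\mu$ we obtain
$$|b|\le C(1+\rho)(1+|\ell'(y,0)|).$$
Conclude with (a), H1 and $|\ell'(y,0)|\le|\ell'(y,g)|+c|g|$. ∎

### B.2 Admissible linear systems

Put $L=CK(1+\|\theta\|)^m\ge1$. Let $V(z)$ be a matrix and $\upsilon(z),k(z)$ be vectors, and write $V_i=V(Z_i)$ and so on. We call the system
$$\Big(nM+\sum_iV_iV_i^\top\Big)\Theta=nk_0+\sum_i(V_i\upsilon_i+k_i)\tag{2}$$
*admissible* if the following conditions hold.

- The matrix $M$ is deterministic, possibly nonsymmetric, and satisfies $x^\top Mx\ge\|x\|^2/2$.
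- The vector $k_0$ is deterministic, with $\|k_0\|\le1$.
- For all $\theta$ and all unit $a$, the $L^r(P_\theta)$ norms of $V^\top a$, $\upsilon$, $\langle a,k\rangle$ and $k/\sqrt n$ are at most $L$.

The estimator $\hat\theta$ solves such a system, with $M=\mathrm I$, $V=(S/\lambda)^{1/2}$, $\upsilon=(S^+/\lambda)^{1/2}h$ and $k=k_0=0$. Indeed, $h$ lies in the range of $S$ and $h^\top S^+h\le\mathbb E[Y'^2\mid Z]$.

By Lemma 1, so does $\theta^\circ$, with $M=\mathrm I$, $V=\sqrt{nw/d}\,U$, $k=(n/d)bU$, $\upsilon=0$ and $k_0=0$. The same $V$, with $k=0$ and $k_0=a$, gives $dN^{-1}a$. Stacking two admissible systems gives an admissible system.

Suppose that $x^\top Ax\ge n\|x\|^2/2$ for all $x$, and that $(A+\sum_iV_iV_i^\top)x=\sum_iV_i\zeta_i+x_0$. Taking the inner product with $x$ and applying Cauchy–Schwarz gives the energy inequality
$$\frac n2\|x\|^2+\sum_i\|V_i^\top x\|^2\le\sum_i\|\zeta_i\|^2+\frac2n\|x_0\|^2.\tag{3}$$

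Since $\mathbb E\|\sum_ik_i\|^2\le n\mathbb E\|k\|^2+n^2\|\mathbb Ek\|^2\le2n^2L^2$, it follows that $\|\Theta\|_{L^2}\le CL$. This remains true if samples are deleted from (2). If $Z_1$ is fixed at $z$, the bound becomes $C(L+\Xi(z))$, where
$$\Xi(z)=1+\|\upsilon(z)\|+\|k(z)\|/\sqrt n,\qquad \|\Xi\|_{L^r(P_\theta)}\le3L.$$

## C Smoothness with respect to the target

Consider an admissible system. Let $s\le3$ samples, relabeled $Z_1,\dots,Z_s$, be i.i.d. with law $P_\theta$, and fix all the others. For $I\subset[s]$, let $\Theta_I$ solve (2) with the samples in $[s]\setminus I$ deleted. Define
$$D_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\Theta_I,\qquad\text{so that}\qquad\Theta=\sum_{J\subset[s]}D_J.$$
Let $f_i=f_i(Z_i)$ have $L^{r/(r-2)}$ norm at most one. For $B\subset J$, put
$$D_J^B=\mathbb E_B\Big[D_J\prod_{i\in B}f_i\Big],$$
where $\mathbb E_B$ integrates only the samples in $B$.

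**Lemma 2.** *With $\eta=L/\sqrt n$ and $\Lambda=1+\|\Theta_\emptyset\|$, we have*
$$\|D_J^B\|_{L^r}\le C\Lambda\,\eta^{|J|+|B|}.$$

*Proof.* We prove by induction on $|J|+|B|$ that
$$\Big\|\Big(n\|D_J^B\|^2+\sum_{i\in J\setminus B}\|V_i^\top D_J^B\|^2\Big)^{1/2}\Big\|_{L^r}\le C\Lambda\sqrt n\,\eta^{|J|+|B|}.\tag{4}$$
The case $J=\emptyset$ is immediate.

Let $A$ be $nM$ plus the terms $V_iV_i^\top$ of the fixed samples. Then
$$A(\Theta_I-\Theta_\emptyset)=\sum_{i\in I}(V_i\upsilon_i+k_i-V_iV_i^\top\Theta_I).$$
For $i\in J$, the alternating sum of $\Theta_I$ over the sets $I\subset J$ that contain $i$ equals $D_J+D_{J\setminus i}$. Hence, for $J\ne\emptyset$,
$$AD_J=\sum_{i\in J}\big[V_i(\zeta_i^\emptyset-V_i^\top D_J)+\mathbf 1_{|J|=1}k_i\big],$$
where, for $B'\subset J\setminus i$, we write $\zeta_i^{B'}=\mathbf 1_{|J|=1}\upsilon_i-V_i^\top D_{J\setminus i}^{B'}$.

Multiplying by $\prod_{i\in B}f_i$ and applying $\mathbb E_B$ gives
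$$\Big(A+\sum_{i\in J\setminus B}V_iV_i^\top\Big)D_J^B=\sum_{i\in J\setminus B}V_i\zeta_i^B+\sum_{i\in B}\mathbb E_i\big[f_iV_i(\zeta_i^{B\setminus i}-V_i^\top D_J^{B\setminus i})\big]+k^B.\tag{5}$$
Here $k^B=0$ if $|J|>1$. If $J=\{i\}$, then $k^\emptyset=k_i$ and $k^{\{i\}}=\mathbb E[f_ik_i]$. We bound the three terms on the right.

First, $D_{J\setminus i}^{B'}$ is independent of $Z_i$. Admissibility and the induction hypothesis therefore give, for $B'\subset B\setminus i$,
$$\|\zeta_i^{B'}\|_{L^r}\le C\Lambda L\eta^{|J|+|B'|-1}=C\Lambda\sqrt n\,\eta^{|J|+|B'|}.$$

Second, testing against unit vectors and using Hölder's inequality gives
$$\|\mathbb E_i[f_iV_i\xi]\|\le L(\mathbb E_i\|\xi\|^r)^{1/r}$$
for every random vector $\xi$. Combine this with the previous bound and with (4) for the pair $(J,B\setminus i)$. The second sum in (5) then has $L^r$ norm at most
$$C\Lambda L\sqrt n\,\eta^{|J|+|B|-1}=C\Lambda n\eta^{|J|+|B|}.$$

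Third, $\|k_i\|_{L^r}\le n\eta$ and $\|\mathbb E[f_ik_i]\|\le L\le n\eta^2$.

Applying (3) to (5) now proves (4). ∎

**Proposition 3.** *For an admissible system, a deterministic matrix $A$ and $0\le j\le3$,*
$$\|\partial_a^j\mathbb E_\theta\Theta\|\le CL^{2j+1},\qquad|\partial_a^j\mathbb E_\theta[\Theta^\top A\Theta]|\le C\|A\|L^{2j+2}.$$
*The same bounds hold if the first sample is deleted. If it is fixed at $z$, the first bound holds with right-hand side $CL^{2j}(L+\Xi(z))$.*

*Proof.* The case $j=0$ was proved in Appendix B. For $j\ge1$, differentiate the product density under the integral. This is legitimate because, by (3) and Lemma 1, the resulting integrands are bounded in $L^{1+\epsilon}(P_\theta^{\otimes n})$ for some $\epsilon>0$, locally uniformly in $\theta$.

For each $s\le j$, we obtain at most $Cn^s$ terms in which exactly $s$ samples are differentiated. Each term carries a weight $f_1\cdots f_s$, whose factors are among the centered functions of Lemma 1(a). Condition on the other samples.

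By centering, $\mathbb E[f_1\cdots f_s\Theta]=D_{[s]}^{[s]}$. Its norm is at most $C\Lambda(L^2/n)^s$ by Lemma 2. Similarly,
$$\mathbb E[f_1\cdots f_s\,\Theta^\top A\Theta]=\sum_{J\cup J'=[s]}\mathbb E\Big[(D_J^{J\setminus J'})^\top AD_{J'}^{J'\setminus J}\prod_{i\in J\cap J'}f_i\Big].$$
We have $|J|+|J\setminus J'|+|J'|+|J'\setminus J|=2s$. Hölder's inequality and Lemma 2 therefore bound this sum by $C\|A\|\Lambda^2(L^2/n)^s$.

Summing the terms and using the $L^2$ bound on $\Theta_\emptyset$ completes the proof. ∎

*Proof of Proposition 1.* The derivative bound follows from Proposition 3 and
$$\mathcal G_\theta(\hat f)=\mathbb E_\theta[\hat\theta^\top\Sigma\hat\theta]-2\theta^\top\Sigma_\star\mathbb E_\theta\hat\theta+\theta^\top\Sigma_{\star\star}\theta .$$

Now let $F$ be any function with these derivative bounds, and let $\theta'\sim\mathrm N(0,\mathrm I/d)$ be independent of $\theta_\star$. Replace the coordinates of $\theta_\star$ by those of $\theta'$ one at a time. At each step, expand to second order around the point where that coordinate is zero. The first two moments agree, so only the remainders survive:
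$$|\mathbb EF(\theta_\star)-\mathbb EF(\theta')|\le CK^8\,\mathbb E\Big[(1+\|\theta_\star\|+\|\theta'\|)^C\sum_j(|\theta_{\star,j}|^3+|\theta_j'|^3)\Big]\le CK^8\varepsilon_\star.\tag{6}$$
The last step uses Cauchy–Schwarz and $\varepsilon_\star\ge d^{-1/2}$. ∎

## D An orthogonality relation and the proof of Theorem 1

We state the relation relative to a deterministic orthogonal projector $\Pi$ on $\mathbb R^d$. Theorem 1 uses only $\Pi=\mathrm I$. Define
$$u=\Pi U,\qquad\tilde u=U-u,\qquad\tilde\rho=\|\tilde u\|^2/d,\qquad(b^\Pi,w^\Pi)=\frac{(b,w)}{1+w\tilde\rho},$$
$$N_\Pi=d\,\mathrm I+\sum_iw_i^\Pi u_iu_i^\top,\qquad\theta_\Pi^\circ=N_\Pi^{-1}\sum_ib_i^\Pi u_i .$$
As before, $\theta_\Pi^\circ$ and $dN_\Pi^{-1}a$ solve admissible systems. From now on, unindexed sample quantities refer to $Z_1$. Put
$$e=\langle\tilde u,\theta\rangle-\tilde\rho\,(b^\Pi-w^\Pi\langle u,\theta\rangle),$$
which vanishes when $\Pi=\mathrm I$.

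**Lemma 3.** *Let the target be $\theta\sim\mathrm N(0,\mathrm I/d)$, and let $\Theta$ solve an admissible system with $M=\mathrm I$. For deterministic matrices $A,B$ of norm at most one, put*
$$\psi=dN_\Pi^{-1}\Pi(A\theta+B\Theta).$$
*Then*
$$\mathbb E\langle\Pi\theta-\theta_\Pi^\circ,A\theta+B\Theta\rangle=\mathbb E\operatorname{tr}(N_\Pi^{-1}\Pi A)-\frac nd\mathbb E[w\,e\,\langle u,\psi\rangle]+O(K^5d^{-1/2}).$$

*Proof.* The vector $\psi$ lies in the range of $\Pi$. By definition,
$$\langle\Pi\theta-\theta_\Pi^\circ,A\theta+B\Theta\rangle=\langle\theta,\psi\rangle-\frac1d\sum_i(b_i^\Pi-w_i^\Pi\langle u_i,\theta\rangle)\langle u_i,\psi\rangle .$$
Write $\ell_i'=\ell'(Y_i,\langle U_i,\theta\rangle)$. Integration by parts under the posterior of $\theta$ gives
$$\mathbb E\langle\theta,\psi\rangle=\mathbb E\operatorname{tr}(N_\Pi^{-1}\Pi A)+\frac1d\sum_i\mathbb E[\ell_i'\langle u_i,\psi\rangle].$$
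With $g=\langle U,\theta\rangle$, direct substitution shows that
$$\ell_1'-b^\Pi+w^\Pi\langle u,\theta\rangle=\Delta(Z_1,g)-we.$$
By exchangeability, it remains to bound $\mathbb E[\Delta(Z_1,g)\langle u,\psi\rangle]$.

Let $F(z,\theta)=\mathbb E_\theta[\psi\mid Z_1=z]$. We claim that
$$\|\partial_a^2F(z,\theta)\|\le CK^4(K+\Xi(z))(1+\|\theta\|)^C.\tag{7}$$
For the part $dN_\Pi^{-1}\Pi A\theta$, this follows from Proposition 3 and the product rule.

For the part $\psi_B=dN_\Pi^{-1}\Pi B\Theta$, the pair $(\psi_B,\Theta)$ solves (2) with
$$M=\begin{pmatrix}\mathrm I&-\Pi B\\0&\mathrm I\end{pmatrix},\qquad V=\begin{pmatrix}\sqrt{nw^\Pi/d}\;u&0\\0&V_\Theta\end{pmatrix},\tag{8}$$
and with the right-hand side of the system for $\Theta$ in the second block. Here $V_\Theta$ is the matrix of that system. Since $\|\Pi B\|\le1$, we have $x^\top Mx\ge\|x\|^2/2$. The joint system is admissible, and Proposition 3 gives (7).

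Let $\theta^0$ be the projection of $\theta$ on $U^\perp$. Given $Z_1$, the variable $g$ has law $\nu_{Z_1}$ and is independent of $\theta^0$. Expand $\langle u,F(Z_1,\theta)\rangle$ to first order at $\theta^0$. The expansion is affine in $g$, so by Lemma 1(b) it contributes zero.

The remainder is at most $\|U\|\,\|\theta-\theta^0\|^2$ times the right-hand side of (7). Both $\|U\|/\sqrt d$ and $\sqrt d\,\|\theta-\theta^0\|$ have bounded moments of all orders, and so does $\Delta$. Hölder's inequality gives the bound $CK^5d^{-1/2}$. ∎

*Proof of Theorem 1.* Expanding the squares gives
$$\mathcal G(\hat f)-\mathbb E[(\hat f(X)-f^\circ(X))^2]=\mathbb E\langle\theta_\star-\theta^\circ,\ \Sigma_{\star\star}\theta_\star+\Sigma_{\star\star}\theta^\circ-2\Sigma_\star\hat\theta\rangle,$$
$$\mathcal G(f^\circ)=\mathbb E\langle\theta_\star-\theta^\circ,\ \Sigma_{\star\star}\theta_\star-\Sigma_{\star\star}\theta^\circ\rangle .$$
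The matrices have bounded norm by H1. For the Gaussian prior, apply Lemma 3 after rescaling, with $\Pi=\mathrm I$. Take $\Theta=(\theta^\circ,\hat\theta)$ for the first line and $\Theta=\theta^\circ$ for the second. Both right-hand sides equal $\mathcal G^\circ$, up to $CK^5d^{-1/2}$ and $Cd^{-1/2}$ respectively.

Given $\theta_\star=\theta$, each right-hand side is a sum of a quadratic form in $\theta$ and terms $\theta^\top A\,\mathbb E_\theta\Theta$ and $\mathbb E_\theta[\Theta^\top A\Theta]$ with $\|A\|\le C$. Likewise, $\mathbb E_\theta\operatorname{tr}(\Sigma_{\star\star}N^{-1})$ is an average of $d$ terms $a^\top\Sigma_{\star\star}\mathbb E_\theta[dN^{-1}a]$. Proposition 3 and (6) therefore transfer both identities to any prior satisfying H3. ∎

## E Proof of Theorem 2

By Proposition 1, we may take the target to be $\theta\sim\mathrm N(0,\mathrm I/d)$. In this appendix $K$ is fixed, and constants may depend on it and on $\gamma$.

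### E.1 The extra term in Lemma 3

Suppose that $\operatorname{rank}\Pi/d\to t\in(0,1)$, and let $\chi$ be an affine function of $\langle u,\theta\rangle$. Given $Z_1$, integration by parts in $\langle\tilde u,\theta\rangle$ gives
$$\mathbb E[\langle\tilde u,\theta\rangle\chi\mid Z_1]=\tilde\rho\,\mathbb E[\ell_1'\chi\mid Z_1]=\tilde\rho\,\mathbb E[(b-wg)\chi\mid Z_1].$$
The second equality follows from Lemma 1(b), because $\mathbb E[\chi\mid Z_1,g]$ is affine in $g$. Rearranging, we get $\mathbb E[e\chi\mid Z_1]=0$.

Now let $\theta^0$ be the projection of $\theta$ on $\{u,\tilde u\}^\perp$. Given $Z_1$, it is independent of $(\langle u,\theta\rangle,\langle\tilde u,\theta\rangle)$.

Let $F$ satisfy $\|\partial_a^2F(z,\theta)\|\le C\,\Xi(z)(1+\|\theta\|)^C$ for some function $\Xi$. Let $\beta=\beta(Z_1)$ be a vector such that $\Xi\|\beta\|/\sqrt d$ is bounded in $L^s$ for some $s>1$. Expand $F$ at $\theta^0$ as in Lemma 3. The constant term and the term in $\langle u,\theta\rangle$ contribute zero, so
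$$\mathbb E[we\langle\beta,F(Z_1,\theta)\rangle]=\mathbb E\Big[we\,\langle\tilde u,\theta\rangle\,\frac{\langle\beta,\nabla F(Z_1,\theta^0)\tilde u\rangle}{\|\tilde u\|^2}\Big]+O(d^{-1/2}).\tag{9}$$

We also define $\theta'$ by adding to $\theta^0$ a fresh Gaussian vector in $\operatorname{span}(u,\tilde u)$, with variance $1/d$ per coordinate. Then $\theta'\sim\mathrm N(0,\mathrm I/d)$ is independent of $(Z_1,\langle u,\theta\rangle,\langle\tilde u,\theta\rangle)$. Its distances to $\theta$ and $\theta^0$ are $O(d^{-1/2})$ in every $L^q$.

### E.2 The benchmark on a subspace

**Lemma 4.** *Suppose that $\operatorname{rank}\Pi/d\to t\in(0,1)$, or that $\Pi=\mathrm I$ and $t=1$. Then $\mathbb E[\theta_\Pi^\circ\theta^\top]$ and $\mathbb E[\theta_\Pi^\circ\theta_\Pi^{\circ\top}]$ both have the form $(\kappa(t)+o(1))\,\Pi/d$.*

*Proof.* By orthogonal invariance, both matrices are multiples of $\Pi$. It suffices to compute their traces.

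Apply Lemma 3 with $A\theta+B\Theta=\Pi\theta$, and then with $A\theta+B\Theta=\theta_\Pi^\circ$. In both cases, $\mathbb E_\theta[\psi\mid Z_1]$ is invariant under reflection of $\theta$ along $\tilde u$. Its derivative along $\tilde u$ therefore vanishes at $\theta^0$, and (9) shows that the extra term is $o(1)$. Hence both traces equal
$$t-\mathbb E\operatorname{tr}(N_\Pi^{-1}\Pi)+o(1).$$

We use the Marchenko–Pastur theorem [20] in the following form. Let $x_i\sim\mathrm N(0,\mathrm I_{d'})$ be i.i.d., with $d'/d\to t$. Let $\tau_i\ge0$ be bounded weights, independent of the $x_i$, whose empirical law converges to that of $\tau$. Then
$$\frac1{d'}\operatorname{tr}\Big(\mathrm I+\frac1d\sum_{i\le n}\tau_ix_ix_i^\top\Big)^{-1}$$
converges in probability to the positive root $y$ of $1/y=1+\delta\,\mathbb E[\tau/(1+ty\tau)]$.

We have $\rho\to1$ and $\tilde\rho\to1-t$ in probability. The weight $w$ is bounded and continuous in $\rho$, and the law of $Y_i$ converges in total variation. Thus $w_i^\Pi-\tau_i\to0$ in $L^1$, where
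$$\tau_i=\frac{\omega(Y_i)}{1+(1-t)\omega(Y_i)}.$$
By the resolvent identity, replacing $w_i^\Pi$ by $\tau_i$ changes the normalized trace by $o(1)$.

Given $\theta$, the components of the $u_i$ orthogonal to $\Pi\theta$ are independent of the labels. Removing the one remaining direction is a perturbation of bounded rank. Therefore $\mathbb E\operatorname{tr}(N_\Pi^{-1}\Pi)\to ty$. With $y=1-\kappa$, the equation for $y$ becomes (1). ∎

### E.3 A narrow readout sees only $p$ directions

**Lemma 5.** *If $\gamma<1$, there is a deterministic projector $\Pi$ of rank $p$, depending on the scheme, such that*
$$\mathbb E\langle\theta-\theta_\Pi^\circ,\Sigma_\star\hat\theta\rangle\to0.$$

*Proof.* Choose $\Pi$ of rank $p$ whose range contains the rows of the $p\times d$ matrix
$$\mathbb E\big[\ell_1'\,(h(Z_1)-S(Z_1)\hat\theta)\,U^\top\big].$$
Let $\Psi=(\psi,\hat\theta)$ solve (8), with $\Theta=\hat\theta$ and with $B$ a fixed multiple of $\Sigma_\star$ of norm at most one. Let $\Psi_-$ be the solution without sample 1, and put
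$$R=n\Big(nM+\sum_{i\ge2}V_iV_i^\top\Big)^{-1},\qquad\bar R=\mathbb ER,\qquad\zeta=\upsilon-V^\top\Psi_- .$$
Both $R$ and $\bar R$ have norm at most $2$ and nonnegative quadratic form. Solving for sample 1 gives
$$\Psi-\Psi_-=\frac1nRV\varrho,\qquad\varrho=\upsilon-V^\top\Psi=(\mathrm I+V^\top RV/n)^{-1}\zeta .\tag{10}$$
In particular $\|\varrho\|\le\|\zeta\|$. This system has $k=0$, so (3) bounds $\Psi_-$, and hence $\zeta$, in $L^r$. Its dimension is $O(n)$, so $\|V\|_{\rm F}/\sqrt n$ is bounded in $L^r$ as well.

*Step 1: concentration of $R$.* Let $A_1,A_2$ be matrices depending on $Z_1$, with Frobenius norms bounded in probability. We claim that
$$\|A_1^\top(R-\bar R)A_2\|_{\rm F}\to0\quad\text{in probability}.\tag{11}$$
By singular value decomposition and $\|R\|\le2$, it suffices to show that $\sup_{a,a'}\mathbb E[|a^\top(R-\bar R)a'|\mid Z_1]\to0$ in probability, where $a,a'$ are unit vectors.

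Let $R_i$ be $R$ with sample $i$ deleted. The Woodbury identity gives
$$|a^\top(R-R_i)a'|\le\|V_i^\top R_i^\top a\|\,\|V_i^\top R_ia'\|/n.$$
Given $\theta$, the Doob martingale differences $\xi_i$ of $a^\top Ra'$ thus have $L^s$ norm at most $CL^2/n$, with $s=\min(2,r/2)>1$. The von Bahr–Esseen inequality [21] states that $\mathbb E|\sum_i\xi_i|^s\le2\sum_i\mathbb E|\xi_i|^s$. It gives
$$\mathbb E_\theta|a^\top(R-\mathbb E_\theta R)a'|\le CL^2n^{1/s-1}.$$

By Proposition 3, the gradient of $\theta\mapsto a^\top\mathbb E_\theta R\,a'$ is at most $C(1+\|\theta\|)^C$. We may therefore replace $\theta$ by $\theta'$ at a cost $O(d^{-1/2})$. The Gaussian Poincaré inequality bounds the variance of $a^\top\mathbb E_{\theta'}R\,a'$ by $C/d$. All these bounds are uniform in $a,a'$, which proves (11).

*Step 2: the Jacobian off the range of $\Pi$.* Let $\mathcal J=d\,\mathbb E[\Psi\theta^\top]$. By Gaussian integration by parts, $\mathcal J$ is the mean Jacobian of $\theta\mapsto\mathbb E_\theta\Psi$, so $\|\mathcal J\|\le C$. Since the score is centered, (10) gives
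$$\mathcal J=n\,\mathbb E[\ell_1'(\Psi-\Psi_-)U^\top]=\mathbb E[\ell_1'RV\varrho\,U^\top].$$
Put $\mathcal K=\mathbb E[\ell_1'V\varrho\,\tilde u^\top]$. By (11) and uniform integrability, which holds because $r>2$,
$$\frac1d\|\mathcal J(\mathrm I-\Pi)\|_{\rm F}^2=\frac1d\mathbb E[\ell_1'(\mathcal J\tilde u)^\top RV\varrho]=\frac1d\operatorname{tr}(\mathcal J^\top\bar R\,\mathcal K)+o(1).$$

The second block of $V\varrho$ is $(h-S\hat\theta)/\lambda$, so the second block of $\mathcal K$ vanishes by the choice of $\Pi$. The first block has the form $\mathbb E[\chi\,u\tilde u^\top]$, with a scalar $\chi$ bounded in $L^2$. In a basis adapted to $\Pi$, the nonzero entries of $u\tilde u^\top$ are orthonormal in $L^2$. Bessel's inequality gives $\|\mathcal K\|_{\rm F}\le C$. Hence
$$\|\mathcal J(\mathrm I-\Pi)\|_{\rm F}=o(\sqrt d).\tag{12}$$
In particular, $\mathbb E\langle(\mathrm I-\Pi)\theta,\Sigma_\star\hat\theta\rangle\to0$.

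The bound (12) also holds for $\mathcal J_-=d\,\mathbb E[\Psi_-\theta^\top]$. Indeed, Bessel's inequality and Lemma 2 give $\|\mathcal J-\mathcal J_-\|_{\rm F}\le\sqrt d\,\|\Psi-\Psi_-\|_{L^2}\le C$.

*Step 3: the extra term.* By Lemma 3, it remains to prove that $\mathbb E[we\langle u,\psi\rangle]\to0$. With $x=(u,0)$, equation (10) reads
$$\langle u,\psi\rangle=x^\top\Psi_-+\frac1nx^\top RV(\mathrm I+V^\top RV/n)^{-1}(\upsilon-V^\top\Psi_-).$$
Replace both occurrences of $R$ by $\bar R$. The error tends to zero in probability by (11). It is at most $4\|u\|\|V\|_{\rm F}\|\zeta\|/n$, which is bounded in $L^s$ for $1<s<r/2$. Since $we$ has bounded moments of all orders, the error contributes $o(1)$.

After this replacement, the expression has the form $\alpha(Z_1)+\langle\beta(Z_1),\Psi_-\rangle$, with
$$\|\beta\|\le\|u\|(1+2\|V\|_{\rm F}^2/n).$$
The term $\alpha$ contributes zero, since $\mathbb E[e\mid Z_1]=0$.

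Apply (9) to $F(\theta)=\mathbb E_\theta\Psi_-$, with $\Xi=1$. By Proposition 3 and polarization, we may replace $\nabla F(\theta^0)$ by $\nabla F(\theta')$ at a cost $O(d^{-1/2})$. By independence, we may then replace it by its mean $\mathcal J_-$. Hölder's inequality and the equivalence of Gaussian moments bound the resulting term by $C\|\mathcal J_-(\mathrm I-\Pi)\|_{\rm F}/\sqrt d$, which tends to zero. ∎

### E.4 The lower bound

*Proof of Theorem 2(i).* If $\gamma<1$, take $\Pi$ from Lemma 5. If $\gamma\ge1$, take $\Pi=\mathrm I$, for which the same conclusion follows from Lemma 3. In both cases,
$$\mathcal G(\hat f)=1-2\mathbb E\langle\theta_\Pi^\circ,\Sigma_\star\hat\theta\rangle+\mathbb E[\hat\theta^\top\Sigma\hat\theta]+o(1).$$
Completing the square gives $\mathcal G(\hat f)\ge1-\mathbb E[\theta_\Pi^{\circ\top}Q\,\theta_\Pi^\circ]-o(1)$. Conclude with Lemma 4 and $\operatorname{tr}(Q\Pi)\le\operatorname{tr}Q$. ∎

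### E.5 The optimal schemes

*Proof of Theorem 2(ii).* We have $\Sigma_\star=\mu_1W^\top$. Almost surely, for large $d$, we have $\|W\|\le C$, and distinct rows of $W$ have inner products $O(\sqrt{\log d/d})$.

Put $\bar\Sigma=\mu_1^2WW^\top+\mu_\star^2\mathrm I$, the usual linearization of the covariance [22]. Since $\sigma$ is odd, its Hermite expansion shows that $\Sigma-\bar\Sigma$ has zero diagonal and entries $O((\log d/d)^{3/2})$. Thus $\|\Sigma-\bar\Sigma\|_{\rm F}\to0$. Define
$$T=\mu_1\bar\Sigma^{-1}W,\qquad \bar Q=\Sigma_\star T=T^\top\bar\Sigma T.$$
Then $\|Q-\bar Q\|\to0$, so $\mathcal A(\varphi)$ converges to $\gamma$ times the integral in the statement. Part (i) gives the lower bound.

For the upper bound, fix $\tau\in(0,1)$. Let $\Pi$ project on the top $\lfloor(1-\tau)(p\wedge d)\rfloor$ right singular vectors of $W$. By the Marchenko–Pastur theorem, the corresponding singular values are bounded below by a constant depending on $\tau$. Hence $\sigma'(0)T^\top W$ has a bounded inverse $H$ on the range of $\Pi$.

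Choose a constant $\lambda_0>0$ with $\lambda_0\|T\|^2\le d/n$. For $0<\epsilon\le1/d$, define the scheme
$$\begin{gathered}\tilde X=\sqrt{w^\Pi+\tau}\;\Pi X+\xi,\qquad \xi\sim\mathrm N\big(0,\Pi(\tfrac dn\mathrm I-\lambda_0T^\top T)\Pi\big),\\ X'=\epsilon H\tilde X,\qquad Y'=\frac{\epsilon\,b^\Pi}{\sqrt{w^\Pi+\tau}},\qquad\lambda=\epsilon^2\lambda_0 .\end{gathered}\tag{13}$$
Taylor's formula gives
$$\|\varphi(X')/\epsilon-\sigma'(0)WH\tilde X\|\le C_\tau\epsilon\|\tilde X\|^2.$$
Together with Lemma 1, this shows that the scheme is $K$-stable, with $K$ independent of $n$ and $\epsilon$.

At fixed $n$, as $\epsilon\to0$, the estimator converges to the minimizer of the linearized problem. The convergence holds in $L^2$, since $\|\hat\theta\|^2\le(n\lambda_0\tau)^{-1}\sum_ib_i^2$. Choose $\epsilon=\epsilon_n$ so that the difference tends to zero.

The linearized minimizer lies in the range of $W\Pi$, which is also the range of $T\Pi$. Write it as $Tx$ with $x=\Pi x$. Then $\langle Tx,\sigma'(0)WH\tilde X\rangle=\langle x,\tilde X\rangle$. Up to a positive factor and an additive constant, the objective is therefore
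$$x^\top\Big(N_\Pi+\tau\sum_iu_iu_i^\top\Big)x-2x^\top\sum_ib_i^\Pi u_i .$$
Its minimizer satisfies
$$\|x-\theta_\Pi^\circ\|\le\tau\Big\|\frac1d\sum_iu_iu_i^\top\Big\|\,\|\theta_\Pi^\circ\|.$$
The Wishart norm is bounded outside an event of exponentially small probability, and both factors have moments bounded polynomially in $n$. So $\|x-\theta_\Pi^\circ\|_{L^2}\le C\tau$, with $C$ independent of $\tau$.

Lemma 4 now gives
$$\mathcal G(\hat f)=1-\kappa\big((1-\tau)(\gamma\wedge1)\big)\frac{\operatorname{tr}(\bar Q\Pi)}d+O(\tau)+o(1).$$
The matrix $\bar Q\preceq\mathrm I$ is diagonal in the right singular basis of $W$ and vanishes on the kernel of $W$. Hence $\operatorname{tr}(\bar Q(\mathrm I-\Pi))\le\tau d+1$. The root $\kappa(t)$ is continuous in $t$, so letting $\tau\to0$ proves the upper bound.

For $\varphi(x)=x$, the same construction applies with $W=T=\mathrm I$. ∎
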